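# Nearly Halving Balls Determine the Law: Identification from Trimmed Distance Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-profile inference compares two potential-outcome laws on metric balls, after discarding every ball whose probability is below $c$ or above $1-c$. We ask whether this trimming can hide a treatment effect. For a nonatomic outcome in a separable Hilbert space, or on its unit sphere, it cannot: the retained balls determine the difference of the two laws for every $c<1/2$. The proof is an explicit inversion formula. In Hilbert space it bounds a smoothed profile effect, at every anchor and scale, by $6/(1-2c)$ times the largest retained effect. The order in $1-2c$ is optimal, and no moment, density, or dimension enters. The formula also yields a random grid on which the trimmed max test detects kernel discrepancies of larger order than $\sqrt{\log n/n}$ in any finite dimension. Trimming does hide effects in the hyperbolic plane, in metric trees, and in $\ell_\infty^q$ for large $q$. It also hides them in $\mathbb R^q$ when all anchors lie within $o(\sqrt q)$ of the data.

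## 1 Introduction

For outcomes in a metric space $(\Omega,d)$, Song and Zhang [1] measure the effect of a treatment by

$$
\Delta(\omega,t)=\Pr\{d(\omega,Y(1))\le t\}-\Pr\{d(\omega,Y(0))\le t\}.
$$

In many spaces, the values of $\Delta$ at all anchors $\omega$ and radii $t$ determine the difference of the two laws. Their finite-grid procedure, however, keeps a cell $(\omega,t)$ only if a pilot estimate of the ball's probability lies in $[c,1-c]$. This step stabilizes the test and can remove most of a grid. In one of their data analyses, 4 of 32 cells remain.

Small balls are the obvious means of locating a change, and very large balls are the obvious means of finding one in the tails. Trimming discards both. We therefore ask: **if the effect vanishes on every retained ball, must the two laws be equal?** As $c\uparrow1/2$, this asks whether the balls that nearly bisect a law determine it.

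Our contributions are the following.

1. **Identification and stability.** The answer is yes in Hilbert spaces and on their spheres, provided the outcome has no heavy atom. The largest retained effect controls untrimmed summaries linearly, with dimension-free constants (Theorem 4.2).
2. **An inversion formula.** Every polynomial moment of a signed measure of mass zero on a sphere is an explicit integral of its values on retained caps (Theorem 5.1).
3. **A finite design.** Random spheres through pilot outcomes give the trimmed max test a dimension-free power guarantee (Theorem 5.2 and Corollary 5.3).
4. **Limits.** Identification can fail with $c=1/2$, heavy atoms, negative curvature, the maximum norm, or anchors close to the data (Theorem 6.1).

## 2 Related Work

**Measures determined by balls.** Balls need not determine a measure on a compact metric space [2], but they do in separable Banach spaces [3]. In Hilbert space, small balls suffice [4]. Metric statistics uses sufficient conditions such as strong negative type [5] and directional limitedness [6]; see [7] for a recent study of when balls determine measures. Identification from distance-to-measure functions has been stated using all mass levels [8]. These results allow balls of probability near zero or one, whereas ours use only balls of probability near $1/2$. The hyperbolic plane has strong negative type [9], so Theorem 6.1 shows that this condition does not ensure identification after trimming.

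**Trimmed comparisons.** Trimmed Wasserstein distances [10] and their sliced versions [11] compare central quantiles of linear projections, in order to ignore the tails. Corollary 4.3 shows that central quantiles of distances retain the whole law.

**Integral geometry.** For the uniform law on a finite-dimensional sphere, the retained caps are those with radius near $\pi/2$. Uniqueness from such caps is classical and follows from spherical harmonics [12]. For a general law, the retained radii vary with the anchor, and this symmetry is lost. We borrow the standard link between spherical means and wave equations [13, 14], and the method of pairing the data with a second solution through Green's identity. The facet decomposition in Lemma A.2 is the one used for densities of Gaussian maxima [15]. To our knowledge, neither the inversion formula nor identification at an arbitrary trimming level has appeared before.

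## 3 Preliminaries

Let $P_0,P_1$ be the laws of $Y(0),Y(1)$, and put $\nu=P_1-P_0$. Then $\Delta(\omega,t)=\nu(B(\omega,t))$ for the closed ball $B(\omega,t)$. Let $\mu$ be the law of the pilot outcomes, and let $a_\mu$ be the mass of its largest atom. Our positive results assume no relation between $\mu$ and $\nu$, so they hold under any treatment mechanism.

**Definition 3.1 (Retained cells).** Fix $c\in(0,1/2)$. A cell $(\omega,t)$ is *retained* if $c\le\mu(B(\omega,t))\le1-c$. The *largest retained effect* is

$$
\kappa=\sup\{|\Delta(\omega,t)|:(\omega,t)\text{ is retained}\},\qquad \sup\emptyset=0 .
$$

We compare $\kappa$ with two summaries that involve no trimming. The first averages the profile curve against a density with median $r>0$:

$$
\bar\Delta(\omega,r)=\int_0^\infty\Delta(\omega,t)\frac{2r^2t}{(r^2+t^2)^2}\,dt=\int\frac{r^2}{r^2+d(\omega,x)^2}\,d\nu(x).
$$

For the second, map a Hilbert space $\Omega$ into the unit sphere of $\Omega\oplus\mathbb R$ by inverse stereographic projection,

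$$
\sigma(x)=\frac{(2x,\;1-\|x\|^2)}{1+\|x\|^2}.
$$

If $\Omega$ is itself a unit sphere, let $\sigma$ be the identity. The maximum mean discrepancy [16] of the Gaussian kernel in these coordinates is defined by

$$
\mathrm{MMD}^2=\iint e^{-\|\sigma(x)-\sigma(x')\|^2/2}\,d\nu(x)\,d\nu(x').
$$

Throughout, $C$ is an absolute constant whose value may change from line to line.

## 4 Identification from Retained Cells

**Example 4.1 (A tail seen from another anchor).** Let $\mu$ be nonatomic and symmetric on $\mathbb R$. Suppose that $\nu$ is concentrated on $(x_0,\infty)$ and that this tail has $\mu$-mass below $\min(c/2,\,1/2-c)$. At the anchor $0$, every cell with a nonzero effect is trimmed. For $x>x_0$, however, the ball $[0,x]$ is retained, and its effect is $\nu((-\infty,x])$. The retained cells therefore record the entire change.

In higher dimensions, the boundary of a retained ball may cut through many changes at once, and their contributions can cancel. The next theorem shows that they cannot cancel on all retained balls.

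**Theorem 4.2 (Identification and stability).** *Let $\Omega$ be a separable Hilbert space, and suppose that $w=1-2c-4a_\mu>0$. Then:*

*(i) $|\bar\Delta(\omega,r)|\le 6\kappa/w$ for every $\omega\in\Omega$ and $r>0$;*

*(ii) $\mathrm{MMD}\le C\kappa/w$;*

*(iii) $\kappa=0$ if and only if $P_0=P_1$.*

*Parts (ii) and (iii) also hold on the unit sphere of a separable Hilbert space of dimension at least two, with the geodesic metric.*

Part (i) holds even at anchors and scales where the cell $(\omega,r)$ is trimmed. The theorem covers Euclidean vectors, $L^2$ functional data, directional data, and log-Euclidean covariance matrices. At the level $c=0.05$ used in the calibration study of [1], it permits atoms of any mass below $0.225$.

**Corollary 4.3 (Central distance quantiles).** *Let $P,Q$ be laws on one of these spaces, with $P$ nonatomic, and let $0<\varepsilon<1/2$. Suppose that the $u$-quantiles of $d(\omega,\cdot)$ under $P$ and $Q$ agree for every $\omega$ and every $u$ with $|u-1/2|\le\varepsilon$. Then $P=Q$.*

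Both results are proved in Appendix B.

## 5 Inversion and Design

### 5.1 The Inversion Formula

Stereographic projection sends balls and their complements to spherical caps. We therefore work on the unit sphere $\mathbb S$ of a separable Hilbert space $E$ of dimension at least two, and regard $\mu,\nu$ as measures on $\mathbb S$.

The idea behind the formula is that $(x,s)\mapsto\nu\{z:\langle x,z\rangle\le s\}$ is a weak solution of the wave equation. Along each light ray the cap grows from a point to the whole sphere, so for nonatomic $\mu$ a typical ray crosses the retained region. The proof implements this idea with finite-dimensional Gaussian integrals.

**Random families of caps.** Fix an orthonormal basis of $E$, and let $G$ have independent standard normal coordinates. In infinite dimension, $\langle G,z\rangle$ denotes the almost surely convergent series, which is jointly measurable in $(G,z)$. For distinct $y,z\in\mathbb S$, set

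$$
W_y(s)=G-\langle G,y\rangle y+sy,\qquad \pi_y(z)=\frac{z-\langle y,z\rangle y}{1-\langle y,z\rangle},\qquad T_y(z)=\langle G,\pi_y(z)\rangle .
$$

Then $\langle W_y(s),z\rangle\le s$ if and only if $T_y(z)\le s$. As $s$ varies, these inequalities define nested caps with $y$ on their boundaries. Draw $V\sim\mu$ independently of $G$, and write

$$
F(s)=\mu\{z\ne V:T_V(z)\le s\},\qquad U(s)=\nu\{z\neq V:T_V(z)\le s\}.
$$

**Weights.** Let $f(z)=\sum_{|\alpha|=k}f_\alpha z^\alpha$ be a homogeneous polynomial of degree $k\ge1$ in finitely many coordinates. With $H_j$ the monic Hermite polynomials, put

$$
\|f\|^2=\sum_\alpha f_\alpha^2\,\frac{\alpha!}{k!},\qquad \Lambda(x)=\sum_\alpha f_\alpha\prod_iH_{\alpha_i}(x_i).
$$

Define

$$
D(s)=e^{-s^2/2}\int_0^se^{u^2/2}du,\qquad D_k=\frac{(-1)^{k-1}}{(k-1)!}D^{(k-1)},\qquad v_y(s)=\Lambda(W_y(s))\,D_k(s).
$$

**Theorem 5.1 (Inversion).** *Let $\mu$ be nonatomic. For every $h\in C^1[0,1]$ with $\int_0^1h=1$,*

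$$
\int f\,d\nu=-\,\mathbb E\int_{\mathbb R}U(s)\,\Big\{v_V(s)\,h'(F(s))\,dF(s)+2h(F(s))\,v_V'(s)\,ds\Big\}. \tag{1}
$$

If $h$ is supported in $(c,1-c)$, the right side involves only caps whose $\mu$-mass lies in that interval. Appendix A first proves an identity for finitely many points. Integrating it gives (1) for polynomial $h$, and approximation then allows $h$ to be localized.

### 5.2 Finite Random Grids

The two terms of (1) suggest a design in $\Omega=\mathbb R^q$. A *random cell* is generated as follows.

1. Draw independent pilot outcomes $Y,Y'\sim\mu$ and a vector $G\sim N(0,I_{q+1})$. Put $V=\sigma(Y)$.
2. With probability $1/2$ take $S=T_V(\sigma(Y'))$. Otherwise draw $S$ from the standard Cauchy law.
3. Write $W_V(S)=(W',W_0)\in\mathbb R^q\times\mathbb R$. Set $\omega=W'/(S+W_0)$ and $t=\|Y-\omega\|$.

**Theorem 5.2 (Random cells).** *Let $\mu$ be nonatomic on $\mathbb R^q$, and put $\delta=(1-2c)^{3/2}\,\mathrm{MMD}/C$ for a sufficiently large absolute constant $C$. A random cell $g$ satisfies*

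$$
\Pr\{g\text{ is retained and }|\Delta(g)|\ge\delta\}\ge\delta^2 .
$$

Thus $K$ independent cells include a retained effect of size at least $\delta$ with probability at least $1-e^{-K\delta^2}$. The grid approximation in [1] requires a net of the anchor domain and Lipschitz profiles. Neither is needed here.

Let $\hat\Delta$ and $\hat\sigma$ be the effect estimates and score standard deviations from a main sample of size $n$. The max test of [1] rejects when $\max_g\sqrt n|\hat\Delta(g)|/\hat\sigma(g)$ exceeds its Gaussian multiplier critical value at a fixed level $\alpha$.

**Corollary 5.3 (Power after trimming).** *Let the dimension and the laws vary with $n$, with $\mu$ nonatomic and $c$ fixed. Draw $\lceil n/\log n\rceil$ independent random cells, and trim them using an independent pilot sample whose size tends to infinity. Suppose that, over the remaining cells,*

$$
\max_g|\hat\Delta(g)-\Delta(g)|=O_P\big(\sqrt{\log n/n}\big),\qquad \max_g\hat\sigma(g)=O_P(1),
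$$

*and that all $\hat\sigma(g)$ are positive with probability tending to one. If $\mathrm{MMD}\,\sqrt{n/\log n}\to\infty$, then the max test rejects with probability tending to one.*

Under conditions (A1)–(A4) of [1], these estimation assumptions follow from the uniform linearization and variance consistency proved there, together with Hoeffding's inequality. The design needs only $o(n)$ auxiliary observations.

## 6 Effects That Trimming Hides

In the following examples $\mu=(P_0+P_1)/2$, as in a balanced randomized trial. Write $\mathrm{TV}=\sup_A|\nu(A)|$.

**Theorem 6.1 (Limits of identification).**

*(a) There are fixed, distinct, nonatomic laws on $\mathbb R$ with the same median distance from every anchor and with $\kappa\le1-2c$ for every $c\le1/2$. The order $1/(1-2c)$ in Theorem 4.2(i) and (ii) cannot be improved.*

*(b) For every $a\in(1-2c,1)$, there are distinct laws on $\mathbb R$ with $a_\mu=a$ and $\kappa=0$.*

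*(c) For every $\varepsilon\in(0,c)$, there are compactly supported nonatomic laws on the hyperbolic plane with $\mathrm{TV}=\varepsilon$ and $\kappa=0$. The same holds on a metric tree with sufficiently many legs.*

*(d) Let $\varepsilon\in(0,c)$, $L\ge1$, and $q>16L^2/(c-\varepsilon)$. There are nonatomic laws on the unit ball of $\mathbb R^q$ with $\mathrm{TV}=\varepsilon$ such that $\Delta(\omega,t)=0$ at every retained cell with $\|\omega\|\le L$.*

*(e) If $2^{-q}<c$, there are distinct laws with densities on $(\mathbb R^q,\|\cdot\|_\infty)$ for which $\kappa=0$.*

The proofs are in Appendix C. In every case the untrimmed profile distinguishes the two laws.

Theorem 4.2 and part (c) settle the question for the simply connected space forms of dimension at least two: trimming preserves identification for all nonatomic laws exactly when the curvature is nonnegative. Up to scale, the hyperbolic plane is the space of $2\times2$ covariance matrices of determinant one with the affine-invariant metric. The choice between this metric and the log-Euclidean one can therefore decide whether an effect survives trimming.

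With $L=1$, part (d) covers every rule that chooses anchors in the convex hull of the outcomes, including medoids and the MaxMin rule of [1]. No number of such anchors detects the effect. The cells of Section 5.2 do detect it.

## 7 Discussion and Limitations

In Hilbert geometry, the information that trimming removes at one anchor is available at others, although those anchors may have to lie far from the data. Under negative curvature it may be available at none.

Theorem 4.2 lets anchors range over the whole Hilbert space. For subsets such as $W_2(\mathbb R)$ or binary adjacency matrices, it therefore uses anchors outside the outcome space. Theorem 6.1(d) shows that this freedom cannot be dropped in general, and we do not settle the case of intrinsic anchors in $W_2(\mathbb R)$.

We prove identification for $a_\mu<(1-2c)/4$ and exhibit failure for $a_\mu>1-2c$. The range between them remains open. The constants in the kernel bounds are large and unoptimized, and we have not studied the random design numerically.

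## References

[1] Z. Song and Z. Zhang. Causal inference in metric spaces via distance profiles. arXiv:2610.33491, 2026.

[2] R. O. Davies. Measures not approximable or not specifiable by means of balls. *Mathematika*, 18, 1971.

[3] D. Preiss and J. Tišer. Measures in Banach spaces are determined by their values on balls. *Mathematika*, 38, 1991.

[4] J. P. R. Christensen. The small ball theorem for Hilbert spaces. *Math. Ann.*, 237, 1978.

[5] P. Dubey, Y. Chen, and H.-G. Müller. Metric statistics: Exploration and inference for random objects with distance profiles. *Ann. Statist.*, 52, 2024.

[6] X. Wang, J. Zhu, W. Pan, J. Zhu, and H. Zhang. Nonparametric statistical inference via metric distribution function in metric spaces. arXiv:2107.07317.

[7] A. van Delft. Geometric and measure-theoretic characterizations of the measure-determining property of balls in metric spaces. arXiv:2610.25698, 2026.

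[8] C. Brécheteau. The DTM-signature for a geometric comparison of metric-measure spaces from samples. arXiv:1702.02838.

[9] R. Lyons. Hyperbolic space has strong negative type. *Illinois J. Math.*, 58, 2014.

[10] A. Munk and C. Czado. Nonparametric validation of similar distributions and assessment of goodness of fit. *J. R. Stat. Soc. B*, 60, 1998.

[11] T. Manole, S. Balakrishnan, and L. Wasserman. Minimax confidence intervals for the sliced Wasserstein distance. arXiv:1909.07862.

[12] R. Schneider. Functions on a sphere with vanishing integrals over certain subspheres. *J. Math. Anal. Appl.*, 26, 1969.

[13] F. John. *Plane Waves and Spherical Means Applied to Partial Differential Equations*. Interscience, 1955.

[14] L. V. Nguyen. Spherical mean transform from the PDE point of view. arXiv:1201.0314.

[15] V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 162, 2015.

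[16] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.*, 13, 2012.

[17] M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

## Appendix A. Proof of the Inversion Formula

The map $\pi_y$ is injective, so distinct points almost surely have distinct values of $T_y$. By Fubini's theorem, the image under $T_y$ of $\mu$ restricted to $\mathbb S\setminus\{y\}$ almost surely has no atom heavier than $a_\mu$. In particular, $F$ is almost surely continuous when $\mu$ is nonatomic.

### A.1 Bounds on the Weights

Differentiating $D'+sD=1$ repeatedly gives

$$
D_k''+sD_k'+kD_k=0,\qquad D_k'=-kD_{k+1},\qquad D_k-sD_{k+1}=-(k+1)D_{k+2}. \tag{2}
$$

Write $M_y=\sup_s|v_y(s)|+\int|v_y'(s)|\,ds$.

**Lemma A.1 (Weights).** *For each $y\in\mathbb S$, $v_y(s)\to f(y)$ as $s\to\infty$. There is a random variable $R_y\ge0$ with $\mathbb ER_y^2=\|f\|^2$ such that*

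$$
|v_y(s)|+(1+s^2)|v_y'(s)|\le C4^kR_y\qquad\text{for all }s. \tag{3}
$$

*If $f$ is a single coordinate, then $\mathbb EM_y\le6$.*

*Proof.* The imaginary part of $\int_0^\infty e^{isu-u^2/2}du$ solves $D'+sD=1$ and vanishes at zero. Hence

$$
D_k(s)=\frac1{(k-1)!}\operatorname{Im}\Big[(-i)^{k-1}\int_0^\infty u^{k-1}e^{isu-u^2/2}du\Big].
$$

For $s\ge0$, rotate the contour to $u=\tau e^{i\pi/6}$. The exponential then has modulus

$$
e^{-s\tau/2-\tau^2/4}\le e^{k/4}e^{-(s+\sqrt k)\tau/2}.
$$

Since $D_k$ is even or odd, this gives

$$
|D_k(s)|\le3^k(|s|+\sqrt k)^{-k}. \tag{4}
$$

Substituting $\tau\mapsto\tau/s$ and using dominated convergence gives $s^kD_k(s)\to1$. The coefficient of $s^k$ in $\Lambda(W_y(s))$ is $f(y)$, which proves the limit.

Expand

$$
\Lambda(W_y(s))=\sum_{j=0}^k\xi_j\sqrt{k!/j!}\,H_j(s),
$$

where the $\xi_j$ depend only on $G-\langle G,y\rangle y$. Substituting the independent standard normal $s=\langle G,y\rangle$ gives $k!\sum_j\mathbb E\xi_j^2=\mathbb E\Lambda(G)^2=k!\|f\|^2$. Put $R_y^2=\sum_j\xi_j^2$ and $b=|s|+\sqrt k$.

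For $j\le k$, the representation $H_j(s)=\mathbb E(s+iZ)^j$ with $Z\sim N(0,1)$ gives $|H_j(s)|\le b^j$. Also $\sqrt{k!/j!}\le b^{k-j}$. By (4), $\sqrt{k!/j!}\,|H_jD_k|\le3^k$.

For $j<k$ we have $\sqrt{k!/j!}\le\sqrt k\,b^{k-j-1}$, so

$$
\sqrt{k!/j!}\,|(H_jD_k)'|=\sqrt{k!/j!}\,|jH_{j-1}D_k-kH_jD_{k+1}|\le4k^{3/2}3^kb^{-2}.
$$

For $j=k$, use $H_k=sH_{k-1}-(k-1)H_{k-2}$ and (2) to obtain

$$
|(H_kD_k)'|=k\,|(k-1)H_{k-2}D_{k+1}-(k+1)H_{k-1}D_{k+2}|\le18k^{3/2}3^kb^{-2}.
$$

Since $b^2\ge1+s^2$, the Cauchy–Schwarz inequality over $j$ proves (3).

Finally, let $f(z)=\langle e,z\rangle$ for a basis vector $e$, and write $\langle e,y\rangle=\cos\beta$. Then

$$
v_y(s)=Z\sin\beta\;D(s)+\cos\beta\;sD(s),\qquad Z\sim N(0,1).
$$

On $(0,\infty)$, every critical point of $D$ has $D''=-D<0$. Every critical point of $sD=1-D'$ has $(sD)''=2D'=-2D/s<0$. Both functions are therefore unimodal there, and they tend to $0$ and $1$, respectively.

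The tabulated maximum and inflection point of Dawson's integral [17, §7.1] give $\max D<0.766$ and $\max sD<1.285$. The supremum norm plus total variation is thus at most $3.83$ for $D$ and $4.43$ for $sD$. Hence

$$
\mathbb EM_y\le\big(\tfrac2\pi\,3.83^2+4.43^2\big)^{1/2}<6.\qquad\square
$$

### A.2 An Identity for Finitely Many Points

**Lemma A.2 (Finite identity).** *Let $y_0,\dots,y_N\in\mathbb S$ be distinct, with $N\ge1$, and put $T_j=\max_{l\ne j}T_{y_j}(y_l)$. Then*

$$
\sum_{j=0}^Nf(y_j)=\sum_{j=0}^N\mathbb E\,v_{y_j}(T_j).
$$

*Proof.* Work in the finite-dimensional space spanned by the $y_j$ and the basis vectors on which $f$ depends. Let $\gamma$ be its standard Gaussian density, and let $\varphi$ be the univariate one. Define

$$
\Pi_s=\{x:\max_j\langle x,y_j\rangle\le s\},\qquad g(s)=\int_{\Pi_s}\Lambda\gamma,\qquad \lambda_j(s)=\Lambda(W_{y_j}(s)).
$$

The point $W_{y_j}(s)$ lies in $\Pi_s$ exactly when $T_j\le s$. Split the integral $g$ according to the index $j$ attaining the maximum, and condition on $\langle G,y_j\rangle$. This shows that $g$ is absolutely continuous, with

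$$
g'(s)=\varphi(s)\sum_j\mathbb E[\lambda_j(s)\mathbf 1\{T_j\le s\}]. \tag{5}
$$

The Hermite equation states that $\operatorname{div}(\gamma\nabla\Lambda)=-k\gamma\Lambda$. For $s\ne0$, the hyperplanes defining $\Pi_s$ are distinct and have outward unit normals $y_j$. The divergence theorem gives

$$
-kg(s)=\varphi(s)\sum_j\mathbb E[\lambda_j'(s)\mathbf 1\{T_j\le s\}]. \tag{6}
$$

By (2), $(D_k'/\varphi)'=-kD_k/\varphi$. Combining this with (5) and (6), we obtain

$$
\Big(\frac{gD_k'}{\varphi}\Big)'=\sum_j\mathbb E[v_{y_j}'(s)\mathbf 1\{T_j\le s\}]\qquad\text{for almost every }s.
$$

By (6), $g/\varphi=O(|s|^{k-1})$ as $|s|\to\infty$. By (2) and (4), $D_k'=O(|s|^{-k-1})$. The left side therefore integrates to zero over $\mathbb R$. By Lemma A.1 and Fubini's theorem, the right side integrates to $\sum_j\{f(y_j)-\mathbb Ev_{y_j}(T_j)\}$. $\square$

### A.3 Proof of Theorem 5.1

Splitting according to the index that attains $T_j$ turns Lemma A.2 into

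$$
\sum_jf(y_j)=\sum_{j\ne l}b_{jl},\qquad b_{jl}=\mathbb E\Big[\Lambda(W)D_k(S)\prod_{i\ne j,l}\mathbf 1\{\langle W,y_i\rangle\le S\}\Big], \tag{7}
$$

where $S=T_{y_j}(y_l)$ and $W=W_{y_j}(S)$.

We claim that $b_{jl}=b_{lj}$. Let $\varrho=\langle y_j,y_l\rangle$, and let $G^\perp$ be the component of $G$ orthogonal to both points. For $\varrho>-1$, the relations $\langle W,y_j\rangle=\langle W,y_l\rangle=S$ give

$$
W=G^\perp+S\,\frac{y_j+y_l}{1+\varrho},\qquad S\sim N\Big(0,\frac{1+\varrho}{1-\varrho}\Big),
$$

with $S$ independent of $G^\perp$. For $\varrho=-1$, we have $S=0$ and $W=G^\perp$. In both cases the law of $(W,S)$ is symmetric in the two points, which proves the claim.

Integrate (7) against $\nu(dy_0)\,\mu(dy_1)\cdots\mu(dy_N)$. The points are distinct almost everywhere because $\mu$ is nonatomic, and (3) justifies Fubini's theorem. The contributions are as follows.

- The left side gives $\int f\,d\nu$, because $\nu(\mathbb S)=0$.
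- Each of the $N$ terms $b_{j0}$ gives $\mathbb E\int v_VF^{N-1}dU$. By symmetry, so does each $b_{0j}$.
- Each of the other $N(N-1)$ terms gives $\mathbb E\int v_VF^{N-2}U\,dF$.

Consequently, for $h(u)=Nu^{N-1}$,

$$
\Big(\int_0^1h\Big)\int f\,d\nu=\mathbb E\int v_V\,\{2h(F)\,dU+h'(F)\,U\,dF\}. \tag{8}
$$

Both sides are linear in $h$ and continuous in its $C^1$ norm. Polynomials are dense in $C^1[0,1]$, so (8) holds for every $h\in C^1[0,1]$.

Almost surely $V$ is not an atom of $\nu$, so $U(\pm\infty)=0$. The function $v_Vh(F)$ is continuous and of bounded variation. Integration by parts gives

$$
\int v_Vh(F)\,dU=-\int U\{h(F)v_V'\,ds+v_Vh'(F)\,dF\}.
$$

Substituting this into (8) proves (1). $\square$

## Appendix B. Proofs for Identification and Design

### B.1 Stability on the Sphere

A *cap* is a set $\{z\in\mathbb S:\langle x,z\rangle\le s\}$ with $x\in E$ and $s\in\mathbb R$.

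**Lemma B.1 (Moment bounds).** *Suppose that $w=1-2c-4a_\mu>0$, and that $|\nu(A)|\le\kappa$ for every cap $A$ with $c<\mu(A)<1-c$. Then*

$$
\Big|\int f\,d\nu\Big|\le\frac{2\kappa}w\,\sup_y\mathbb EM_y .
$$

*Proof.* *Step 1: Gaussian caps.* Fix a point $y$ that is an atom of neither $\mu$ nor $\nu$. We show that, almost surely, for all $s$,

$$
c<\mu\{T_y\le s\}<1-c\quad\Longrightarrow\quad|\nu\{T_y\le s\}|\le\kappa. \tag{9}
$$

Let $G_m$ keep the first $m$ coordinates of $G$. The set $\{z:\langle G_m,\pi_y(z)\rangle\le s\}\cup\{y\}$ is a cap. Almost surely, $\langle G_m,\pi_y(z)\rangle\to T_y(z)$ for $(\mu+|\nu|)$-almost every $z$. This proves (9) at every $s$ that is not an atom of the image of $\mu+|\nu|$. Right continuity extends it to all $s$.

*Step 2: smoothing the atoms.* Draw $V\sim\mu$. Obtain $V_l$ by moving $V$ along a measurably chosen great circle through an independent uniform angle in $[0,2^{-l}]$. The law $\mu_l$ of $V_l$ is nonatomic. Put

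$$
F_l(s)=\mu_l\{T_{V_l}\le s\},\qquad \tilde F_l(s)=\mu\{T_{V_l}\le s\}.
$$

We claim that, almost surely,

$$
\limsup_{l\to\infty}\,\sup_s|F_l(s)-\tilde F_l(s)|\le2a_\mu. \tag{10}
$$

Let $(V',(V_l')_l)$ be an independent copy of $(V,(V_l)_l)$, and let $\Pr'$ denote probability over this copy alone. On $\{V'\ne V\}$, both $T_{V_l}(V')$ and $T_{V_l}(V_l')$ converge almost surely to $T_V(V')$. Indeed, $(y,z)\mapsto\pi_y(z)$ is locally Lipschitz off the diagonal, so, given the points, the differences are centered Gaussian with standard deviations $O(2^{-l})$.

For each $\eta>0$, the left side of (10) is therefore at most

$$
\Pr{}'(V'=V)+\sup_s\Pr{}'\{V'\ne V,\ |T_V(V')-s|\le\eta\}.
$$

The first term is at most $a_\mu$. As $\eta\downarrow0$, the second tends to the largest atom of the image of $\mu$ under $T_V$, which is also at most $a_\mu$. This proves (10).

*Step 3: inversion.* Choose a nonnegative unimodal $h\in C^1$ with integral one and compact support in $(c+2a_\mu,\,1-c-2a_\mu)$. Then $\int|h'|=2\|h\|_\infty$, and $\|h\|_\infty$ can be arbitrarily close to $1/w$.

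Apply (1) with $\mu_l$ in place of $\mu$. By (9) and (10), there are events $A_l$ with $\Pr(A_l)\to1$ on which $|U(s)|\le\kappa$ whenever $F_l(s)\in\operatorname{supp}h$. Outside $A_l$ we use $|U|\le1$. Thus

$$
\Big|\int f\,d\nu\Big|\le2\|h\|_\infty\big\{\kappa\,\mathbb EM_{V_l}+\mathbb E[M_{V_l}\mathbf 1_{A_l^c}]\big\}.
$$

By (3), $\mathbb EM_{V_l}^2$ is bounded in $l$, so the last expectation tends to zero. Letting $l\to\infty$ and then $\|h\|_\infty\to1/w$ completes the proof. $\square$

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

On a sphere, nontrivial caps are geodesic balls, so the hypothesis of Lemma B.1 is immediate. On a Hilbert space, push $\mu$ and $\nu$ forward by $\sigma$. The cap with normal $(x',x_0)$ and threshold $s$ has preimage

$$
\{x:(s+x_0)\|x\|^2-2\langle x',x\rangle+s-x_0\ge0\}. \tag{11}
$$

For all but countably many $s$, we have $s+x_0\ne0$ and the boundary is $(\mu+|\nu|)$-null. Up to null sets, (11) is then empty, the whole space, a closed ball, or the complement of a closed ball. Complementation preserves both the window $[c,1-c]$ and the absolute effect. The hypothesis of Lemma B.1 therefore holds for these $s$, and for the remaining $s$ by approximation from above.

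*Part (i).* Translations and dilations preserve $\kappa$ and $a_\mu$, so we may take $\omega=0$ and $r=1$. The last coordinate of $\sigma(x)$ is $2/(1+\|x\|^2)-1$, whose $\nu$-integral is $2\bar\Delta(0,1)$. Lemmas A.1 and B.1 give $2|\bar\Delta(0,1)|\le12\kappa/w$.

*Part (ii).* On the sphere, $e^{-\|z-z'\|^2/2}=e^{-1}\sum_k\langle z,z'\rangle^k/k!$. The multinomial theorem gives

$$
\mathrm{MMD}^2=e^{-1}\sum_{k\ge1}\frac1{k!}\sum_{|\alpha|=k}\frac{k!}{\alpha!}\Big(\int z^\alpha d\nu\Big)^2=e^{-1}\sum_{k\ge1}\frac1{k!}\sup_{\substack{\deg f=k\\ \|f\|\le1}}\Big(\int f\,d\nu\Big)^2. \tag{12}
$$

By Lemmas A.1 and B.1, the $k$th supremum is at most $C16^k\kappa^2/w^2$. Summing proves the bound.

*Part (iii).* If $\mathrm{MMD}=0$, then (12) shows that the images of $P_0$ and $P_1$ have the same moments. Their finite-dimensional marginals have bounded support and hence agree. Coordinates generate the Borel $\sigma$-field, and $\sigma$ is a homeomorphism onto its image, so $P_0=P_1$. The converse is immediate. $\square$

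For Corollary 4.3, take $\mu=P_0=P$, $P_1=Q$, and $c=(1-\varepsilon)/2$. The quantile hypothesis implies that, for every ball $B$ and $|u-1/2|\le\varepsilon$, we have $P(B)\ge u$ if and only if $Q(B)\ge u$. Every retained ball thus has $P(B)=Q(B)$, and part (iii) applies. $\square$

### B.3 Proofs of Theorem 5.2 and Corollary 5.3

The equality $S+W_0=0$ holds exactly when $S$ equals the value of $T_V$ at the pole $(0,-1)$. This event has probability zero. By (11), the random cell is then the ball bounded by the preimage of the cap's boundary.

Almost surely, $Y$ and $Y'$ are not atoms of $\mu+|\nu|$. Given $Y$ and $Y'$, any other fixed point lies on that boundary with probability zero. The boundary is therefore almost surely $(\mu+|\nu|)$-null. Given $V$ and $G$, the law of $T_V(\sigma(Y'))$ is $dF$. Hence

$$
\theta^2:=\mathbb E[\Delta(g)^2\mathbf 1\{g\text{ retained}\}]=\frac12\,\mathbb E\int U^2\,\mathbf 1\{c\le F\le1-c\}\Big\{dF+\frac{ds}{\pi(1+s^2)}\Big\}.
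$$

Here $w=1-2c$. Choose $h$ supported in $(c,1-c)$ with $\int h=1$, $\|h\|_\infty\le C/w$, and $\int(h')^2\le C/w^3$. Applying (3) and the Cauchy–Schwarz inequality to each term of (1) gives

$$
\Big|\int f\,d\nu\Big|\le C4^k\|f\|\,w^{-3/2}\theta .
$$

By (12), $\mathrm{MMD}\le Cw^{-3/2}\theta$. For a large enough constant in the definition of $\delta$, this means that $\theta^2\ge2\delta^2$. Since $|\Delta|\le1$, we also have

$$
\theta^2\le\delta^2+\Pr\{g\text{ retained},\ |\Delta(g)|\ge\delta\}.
$$

This proves Theorem 5.2. $\square$

For the corollary, apply the theorem at level $c'=(c+1/2)/2$, and call the resulting threshold $\delta_n$. With $K_n=\lceil n/\log n\rceil$, we have $K_n\delta_n^2\to\infty$. With probability tending to one, some cell therefore has ball probability in $[c',1-c']$ and absolute effect at least $\delta_n$. By Chebyshev's inequality, the first such cell survives empirical trimming at level $c$ with probability tending to one.

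Its studentized statistic, divided by $\sqrt{\log n}$, diverges in probability. By a union bound, the Gaussian multiplier critical value is at most $\sqrt{2\log(2K_n/\alpha)}$. The test thus rejects with probability tending to one. $\square$

## Appendix C. Proof of Theorem 6.1

**(a)** Write $x=\tan(\vartheta/2)$. Under $P_1$ and $P_0$, give $\vartheta\in(-\pi,\pi)$ the densities $(1\pm\cos2\vartheta)/(2\pi)$. Then $\vartheta$ is uniform under $\mu$. An interval of $\mu$-mass $u$ corresponds to an arc with some midpoint $\vartheta_0$, and its effect is

$$
\pi^{-1}\cos(2\vartheta_0)\sin(2\pi u).
$$

On retained cells, this has modulus at most $2|u-1/2|\le1-2c$. Both laws give mass $1/2$ to every half-circle and have almost everywhere positive densities, so their median distances agree.

The laws do not depend on $c$, and their MMD is positive by (12). Also $\bar\Delta(0,r)>0$ for small $r$, because $\nu$ has a bounded continuous density that is positive at zero. This proves optimality of the order.

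**(b)** Let $\mu=a\delta_0+(1-a)\mathrm{Unif}[-1,1]$. Since $(1+a)/2>1-c$, there is $x_0\in(0,1)$ with $\mu([0,x_0])>1-c$. Choose distinct $P_0,P_1$ that average to $\mu$ and agree off $(x_0,1]$. An interval with a nonzero effect meets $(x_0,1]$. If it contains $0$, its mass exceeds $1-c$. Otherwise its mass is at most $(1-a)/2<c$.

**(c) and (d)** These parts share a construction. Fix a point $o$ and a radius $\rho$. Suppose that a nonatomic law $\lambda$ satisfies

$$
\lambda(B(\omega,t))<c-\varepsilon\quad\text{for all admissible }\omega\text{ and all }t<d(o,\omega)+\rho. \tag{13}
$$

Take nonatomic laws $\lambda_0,\lambda_1$ on disjoint closed balls inside $B(o,\rho)$, and put $P_j=(1-\varepsilon)\lambda+\varepsilon\lambda_j$. Then $\mathrm{TV}=\varepsilon$. A ball with a nonzero effect cannot contain $B(o,\rho)$, so its radius satisfies $t<d(o,\omega)+\rho$. By (13), its $\mu$-mass is below $c$, and it is trimmed. It remains to verify (13) in each space.

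*Hyperbolic plane.* Take $\rho=1$, and let $\lambda$ be uniform on the circle of radius $R$ about $o$. Put $\ell=d(o,\omega)$. For a point $x$ of this circle at angle $\vartheta$ from the direction of $\omega$,

$$
\cosh d(\omega,x)=\cosh\ell\cosh R-\sinh\ell\sinh R\cos\vartheta\ge\cosh\ell\cosh R\,\min(1,1-\cos\vartheta).
$$

Since $\cosh(\ell+1)\le e\cosh\ell$, the inequality $d(\omega,x)<\ell+1$ forces $\min(1,1-\cos\vartheta)<e/\cosh R$. The measure of such angles tends to zero as $R\to\infty$, uniformly in $\omega$. The same calculation applies in higher-dimensional hyperbolic spaces, with a sphere in place of the circle.

*Tree.* Join $N>1/(c-\varepsilon)$ half-lines at $o$. Take $\rho=1$, and let $\lambda$ be uniform on the points at heights in $[2,3]$. A ball with $t<d(o,\omega)+1$ meets this set on at most one leg, so its $\lambda$-mass is at most $1/N$.

*Euclidean space.* Take $o=0$ and $\rho=1/(6L)$, and let $\lambda$ be uniform on the unit sphere. If $\|x\|=1$, $\|\omega\|\le L$, and $\|x-\omega\|<\|\omega\|+\rho$, then

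$$
2\langle x,\omega\rangle>1-2\rho L-\rho^2>1/2 .
$$

By Chebyshev's inequality, this event has $\lambda$-probability at most $16L^2/q<c-\varepsilon$.

**(e)** Choose $\rho\in(0,1)$ with $\{(1+\rho)/2\}^q<c$. On $[-1,1]^q$, give $P_1$ and $P_0$ the densities

$$
2^{-q}\Big(1\pm\prod_{i=1}^q\operatorname{sgn}(x_i)\,\mathbf 1\{|x_i|<\rho\}\Big).
$$

Then $\mu$ is uniform. A ball is a product of intervals, and its effect factors over the coordinates. The effect is nonzero only if every interval has an endpoint in $(-\rho,\rho)$. In that case the ball has $\mu$-mass at most $\{(1+\rho)/2\}^q<c$, and it is trimmed. $\square$
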